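# Sharp Sobolev constants, asymptotic minimax risk and least favorable images

Claude

*Autonomous unpublished manuscript*

**Abstract**

The averages of a function on the unit square over a dyadic grid of $n$ pixels are observed in Gaussian noise of fixed standard deviation $\varepsilon$. We show that the minimax mean squared error per pixel, over functions of total variation at most a fixed $C$, is asymptotic to $C\varepsilon\sqrt{\log n/(4\pi n)}$.

This is one case of an exact asymptotic evaluation for pixel averages of functions in $L_p$ Sobolev balls, with their classical seminorms, when $1\le p<2$ and the smoothness satisfies $\sigma\le d(1/p-1/2)$. We require $\sigma$ to be an integer if $p=1$, and assume either compact support or, for integer orders, a lower bound on the radius. The risk has the form found by Johnstone (1994) for weak $\ell_p$ balls, and its constant is the $p$th power of the best constant in a Sobolev inequality. A single estimator attains it for all these balls.

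On the critical line $\sigma=d(1/p-1/2)$, coordinatewise estimators lose a factor of at least $2^{1-p/2}$ in every orthonormal basis. When $p=1$, every asymptotically least favorable prior concentrates on approximate superpositions of near extremals of the Sobolev inequality. For total variation in the plane these are close to disks.

**Key Words.** Minimax decision theory. Total variation. Sobolev and isoperimetric inequalities. Weak $\ell_p$. Block thresholding. Least favorable priors.

## 1 Introduction

Pinsker (1980) evaluated the asymptotic minimax mean squared error, including its constant, under a bound on the $L_2$ norm of a derivative. Signals with edges or isolated features are better described by a bound on the $L_p$ norm with $p<2$. The leading example is the total variation model for images of Rudin, Osher and Fatemi (1992).

The Minimax Bayes method of Johnstone (1994) and Donoho and Johnstone (1994, 1998) gives exact results when $p<2$, for balls defined through wavelet coefficients. A wavelet norm agrees with the corresponding classical norm only up to constants, and for total variation there is only a one-sided comparison with weak $\ell_1$. Hence the exact constant, and the shape of the least favorable signals, are lost on returning to the function space.

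This paper recovers them for the range of smoothness that corresponds to Johnstone's weak $\ell_p$ theorem. Divide $[0,1]^d$ into $n=N^d$ congruent pixels, with $N$ a power of two, and let $\theta_i$ be the average of $f$ over pixel $i$. We observe

$$y_i=\theta_i+\varepsilon z_i,\qquad z_i\overset{iid}{\sim}N(0,1),\qquad i=1,\dots,n, \tag{1}$$

with $\varepsilon$ known, and study

$$R^*(\mathcal F)=\inf_{\hat\theta}\sup_{f\in\mathcal F}n^{-1}E\|\hat\theta-\theta\|^2 .$$

For $d=2$ and $\mathcal F=\{\int|\nabla f|\le C\}$, with $C$ and $\varepsilon$ fixed, the result is

$$R^*\sim C\varepsilon\sqrt{\frac{\log n}{4\pi n}}. \tag{2}$$

The $4\pi$ is that of the isoperimetric inequality.

We have three aims. The first is to prove the general form of (2), for Sobolev balls with $\sigma\le d(1/p-1/2)$ (Sections 3 and 4). The second is to show that on the critical line no reduction to independent coordinates, in any orthonormal basis, gives the right constant (Section 5). The third is to describe the sample paths of all asymptotically least favorable priors when $p=1$ (Section 6). Proofs are in Section 7.

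## 2 Minimax risk over weak $\ell_p$ balls

We first recall the sequence space result. Suppose that the ordered coordinates in (1) satisfy $|\theta|_{(k)}\le\varepsilon\eta(n/k)^{1/p}$, with $0<p<2$. Johnstone (1994, Theorem 1) showed that if $\eta\to0$, not too quickly, then

$$R^*\sim\frac{2}{2-p}\,\varepsilon^2\eta^p(2\log\eta^{-p})^{1-p/2}. \tag{3}$$

For the strong $\ell_p$ ball the factor $2/(2-p)$ is replaced by 1 (Donoho and Johnstone, 1994). Soft thresholding is asymptotically minimax in both cases. Johnstone's motivation was that weak $\ell_p$ represents an approximation space on the critical line $\sigma=1/p-1/2$. Balls on this line are not compact in $L_2$, which is the reason for working at a finite resolution $n$.

Cohen, DeVore, Petrushev and Xu (1999) later proved that the Haar coefficients of a function of bounded variation in the plane belong to weak $\ell_1$. Together with (3), this gives an upper bound of the order (2). Sadhanala, Wang and Tibshirani (2016) gave lower bounds of the right order for total variation on grids of dimension $d\ge2$. Hütter and Rigollet (2016) showed that total variation denoising attains them, up to a logarithmic factor when $d=2$. See also del Álamo, Li and Munk (2021), and Neykov (2023) for the order of the risk over a general bounded convex set. None of these results identifies a constant.

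For sup norm loss on Hölder balls, Korostelev (1993) and Donoho (1994) obtained exact constants by hiding one extremal function at an unknown location. Our lower bound hides many. Most of the work lies in the upper bound, which must show that nothing is gained by letting features at different positions and scales interact.

## 3 Sobolev and total variation balls

### 3.1 The asymptotic minimax risk

We consider two kinds of seminorm.

- **(L)** *Local.* Here $\sigma=m$ is a positive integer, $1\le p<2$, and $\|f\|_X=(\int|D^mf|^p)^{1/p}$, where $|\cdot|$ is any norm on arrays of $m$th derivatives.
- **(F)** *Fractional.* Here $1<p<2$ and $\|f\|_X=\|(-\Delta)^{\sigma/2}f\|_{L_p(\mathbb R^d)}$.

Throughout, $d$, $p$, $\sigma$ and the seminorm are fixed, and

$$0<\sigma\le d(1/p-1/2). \tag{4}$$

Equality in (4) defines the *critical line*. Let

$$\mathcal F(C)=\{f\in C_c^\infty((0,1)^d):\|f\|_X\le C\}.$$

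In case (L) we also consider the *free* class $\mathcal F^\circ(C)$ of all $f\in C^\infty([0,1]^d)$ with $\|f\|_X\le C$, the integral being taken over the cube. Risk functions are lower semicontinuous in $\theta$, so $R^*$ is unchanged on passing to $L_1$ closures. In particular, total variation balls are covered.

Write $\|\cdot\|$ for the Euclidean or $L_2$ norm, and let $\Pi$ replace a function on $\mathbb R^d$ by its averages over the unit lattice cubes. Put

$$A=\sup\{\|\Pi v\|/\|v\|_X:\ 0\ne v\in C_c^\infty(\mathbb R^d)\}. \tag{5}$$

Define $p^*$ by $1/p^*=1/p-\sigma/d$. Then $p^*\le2$ by (4), so $\|\Pi v\|\le\|\Pi v\|_{p^*}\le\|v\|_{p^*}$, and $A$ is finite by Sobolev's inequality. On the critical line $\|v\|/\|v\|_X$ is invariant under dilation, and dilating shows that $A$ is the best constant in $\|v\|\le A\|v\|_X$.

The radius $C$ and the noise level $\varepsilon$ may vary with $n$. Set

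$$\eta=\frac{C}{\varepsilon N^\sigma},\qquad \lambda=\sqrt{2\log\eta^{-p}},\qquad r=n^{1/p}\eta .$$

Our asymptotic assumption is

$$\eta\to0,\qquad r/\lambda\to\infty,\qquad\text{and, for the free class only,}\quad\liminf N\eta^p>0. \tag{6}$$

If $C$ and $\varepsilon$ are fixed, the first two conditions always hold, and the third holds for total variation ($\sigma=p=1$).

**Theorem 1** *In cases (L) and (F), assume (4) and (6). Then for $\mathcal F(C)$, and in case (L) also for $\mathcal F^\circ(C)$,*

$$R^*\sim A^p\,\varepsilon^2\eta^p(2\log\eta^{-p})^{1-p/2}. \tag{7}$$

*On the critical line, (7) remains true under the additional constraint $\|f\|_\infty\le c\,\varepsilon$, for any fixed $c>0$.*

### 3.2 Closed forms

On the critical line, with $C$ and $\varepsilon$ fixed, (7) reads

$$R^*(\mathcal F(C))\sim(AC)^p\left\{(2-p)\,\varepsilon^2\,\frac{\log n}{n}\right\}^{1-p/2}.$$

*Total variation in the plane.* For $d=2$, $\sigma=p=1$ and the Euclidean norm of the gradient, $A=1/(2\sqrt\pi)$ (Federer and Fleming, 1960). This gives (2).

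*Gradients.* For $d\ge3$, $\sigma=1$, $p=2d/(d+2)$ and the Euclidean norm, the constant of Aubin (1976) and Talenti (1976) is

$$A=\pi^{-1/2}d^{-1/p}\Big(\frac{d-2}{d^2}\Big)^{1-1/p}\Big(\frac{\Gamma(d)}{\Gamma(d/2)}\Big)^{1/d}.$$

*Fractional derivatives.* In case (F), with $d\ge1$, $0<\sigma<d/2$ and $p=2d/(d+2\sigma)$, the sharp Hardy–Littlewood–Sobolev inequality of Lieb (1983) gives

$$A^2=(4\pi)^{-\sigma}\,\frac{\Gamma(d/2-\sigma)}{\Gamma(d/2+\sigma)}\Big(\frac{\Gamma(d)}{\Gamma(d/2)}\Big)^{2\sigma/d}.$$

For $d=1$ this is Johnstone's line $\sigma=1/p-1/2$, with $1<p<2$.

*Total variation on the grid graph.* Let $d\ge2$ and $\|f\|_X=\sum_j\int|\partial_jf|$. Gagliardo's inequality $\|v\|_{d/(d-1)}\le\|v\|_X/(2d)$ and the indicator of one pixel show that $A=1/(2d)$. Pixel averaging does not increase this variation. So the closure of the set of vectors $\theta$ arising from $\mathcal F^\circ(C)$ is $\{\sum_{i\sim j}|\theta_i-\theta_j|\le C_n\}$, where the sum is over edges of the grid and $C_n=CN^{d-1}$. If $c\,n^{1-1/d}\le C_n/\varepsilon=o(n)$ for some $c>0$, then

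$$R^*\sim\frac{\varepsilon C_n}{2dn}\sqrt{2\log(n\varepsilon/C_n)} .$$

**Remarks** 1. Condition (4) is exactly the condition for $A<\infty$. We say nothing about greater smoothness, which includes total variation on the line.

2. The proof gives no useful rate of convergence in (7). As with (3), convergence should be expected to be slow.

## 4 Thresholding by neighborhoods

From now on we use *pixel units*, replacing $f$ by $\varepsilon^{-1}f(\cdot/N)$. The domain becomes $Q_0=[0,N]^d$, the noise level is 1, the constraint is $\|f\|_X\le r$, and $\theta=\Pi f$. Theorem 1 states that the minimax value of $E\|\hat\theta-\theta\|^2$ is asymptotic to

$$\rho_n=A^pr^p\lambda^{2-p}.$$

Let $\Omega$ be the set on which the seminorm is computed: $Q_0$ for the free class, and $\mathbb R^d$ otherwise. A cube $Q$ has center $x_Q$ and side $\ell_Q$, and $tQ$ is its concentric dilate. The letter $K$ denotes constants depending only on $d$, $p$, $\sigma$ and the seminorm. Subscripts show any further dependence.

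1°. *Wavelet blocks.* Take $m=\sigma$ in case (L) and $m=\lfloor\sigma\rfloor+1$ in case (F). For a dyadic cube $Q$ of side at least 1, let $V_Q$ consist of the functions $1_Q\Pi q$, with $q$ a polynomial of degree less than $m$. Let $\mathcal Q$ be the set of dyadic subcubes of $Q_0$ of side at least 2. For $Q\in\mathcal Q$, let $W_Q$ be the orthogonal complement of $V_Q$ in the sum of the spaces $V_{Q'}$ over the children $Q'$ of $Q$. Then

$$\mathbb R^n=V_{Q_0}\oplus\bigoplus_{Q\in\mathcal Q}W_Q .$$

This is the construction of Alpert, Beylkin, Coifman and Rokhlin (1993). For $m=1$ it is the Haar decomposition. We have $\dim W_Q\le K$. Each $\psi\in W_Q$ is supported in $Q$, is orthogonal to polynomials of degree less than $m$, and satisfies

$$\|\psi\|_\infty\le K|Q|^{-1/2}\|\psi\|, \tag{8}$$

by equivalence of norms on polynomials of bounded degree. Write $\theta_Q=\theta_Q(f)$ for the projection of $f$ on $W_Q$, and $\theta_c=\sum_{Q\in c}\theta_Q$ for $c\subset\mathcal Q$. Define $y_Q$ and $y_c$ likewise.

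2°. *Neighborhoods in position and scale.* Let $\Gamma(Q,Q')$ be the least $t\ge1$ with $Q\subset tQ'$ and $Q'\subset tQ$. Then $\log\Gamma$ is a metric on cubes, and

$$RQ\cap RQ'\ne\emptyset,\ \ \ell_Q\le\ell_{Q'}\quad\Longrightarrow\quad\Gamma(Q,Q')\le(2R+1)\,\ell_{Q'}/\ell_Q . \tag{9}$$

The neighborhood $\mathcal N_h(Q)=\{Q'\in\mathcal Q:\Gamma(Q,Q')\le h\}$ has at most $Kh^{d+1}$ members.

3°. *The estimator.* Put $h=\log\lambda$. Keep the projection of $y$ on $V_{Q_0}$, and set

$$\hat\theta_Q=\begin{cases}y_Q&\text{if }\|y_{\mathcal N_h(Q)}\|>(1+1/h)\lambda\ \text{ or }\ hQ\not\subset\Omega,\\ 0&\text{otherwise.}\end{cases} \tag{10}$$

The use of neighboring coefficients in a threshold decision follows Cai and Silverman (2001). Here the neighborhoods extend across scales, and their dimension is small compared with $\lambda^2$.

To first order, the risk of (10) is at most the energy in those blocks whose neighborhoods lie below the threshold. Define

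$$\Sigma_h(f,t)=\sum\big\{\|\theta_Q\|^2:\ \|\theta_{\mathcal N_h(Q)}\|\le t,\ hQ\subset\Omega\big\},$$

which is nonincreasing in $h$. The main step is the following deterministic inequality.

**Theorem 2** *In cases (L) and (F), assume (4). For every $\delta>0$ there is an $h$, independent of $N$, such that for all $t>0$ and all $f$ in the classes above, of any radius,*

$$\Sigma_h(f,t)\le(A^p+\delta)\,t^{2-p}\,\|f\|_X^p .$$

With an unspecified constant in place of $A^p+\delta$, this is a refined Sobolev inequality of the type proved by Gérard, Meyer and Oru (1997) and Cohen et al. (1999). The theorem says that for large neighborhoods the constant is that of the ordinary Sobolev inequality.

The idea behind the proof comes from concentration compactness and profile decompositions (Lions, 1985; Solimini, 1995; Jaffard, 1999; Adimurthi and Tintarev, 2016): features that are far apart in position or scale contribute additively to $\|f\|_X^p$. We need a version that is uniform in the number of features, since that number tends to infinity here.

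The estimator (10) does not depend on the norm chosen in (L). Its remaining dependence on the class can also be removed.

**Theorem 3** *There is an estimator, depending only on $d$, $N$ and $\varepsilon$, whose maximum risk is asymptotic to $R^*$ along every sequence of classes covered by Theorem 1.*

## 5 Coordinatewise estimators

Call an estimator *coordinatewise* if it has the form $\sum_i d_i(\langle y,e_i\rangle)e_i$, for some orthonormal basis $(e_i)$ of $\mathbb R^n$ and some measurable functions $d_i$. Both may depend on the class, but not on the data. Let $R^*_{co}$ be the minimax risk among such estimators.

**Theorem 4** *Assume (6) and equality in (4). Then for $\mathcal F(C)$, and in case (L) for $\mathcal F^\circ(C)$,*

$$\liminf R^*_{co}/R^*\ge2^{1-p/2}.$$

For total variation in the plane the loss is thus at least $\sqrt2$, whichever basis is used.

**Remark.** The proof constructs a prior on the class whose univariate marginals have Bayes risks summing to at least nearly $2^{1-p/2}\rho_n$. Consider a Minimax Bayes relaxation that contains all priors on the class and is closed under passing to the product of the marginals in some basis. Its value exceeds the minimax risk asymptotically by at least the same factor. Relaxations of this kind are asymptotically exact in (3).

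## 6 Sample paths from priors

The lower bound in Theorem 1 uses the following prior. Take a near extremal $v$ in (5), scaled so that $\|\Pi v\|$ is just below the detection threshold $\lambda$. Scatter about $(Ar/\lambda)^p$ disjoint copies, with random signs, over $Q_0$. For total variation in the plane a sample path is a flat background with small, faint, light and dark disks.

When $p=1$, every asymptotically least favorable prior has essentially this structure.

**Theorem 5** *In case (L) with $p=1$, assume (4) and (6). Let $\pi_n$ be priors on the class whose Bayes risks are asymptotic to the minimax risk. For each $\delta>0$, with $\pi_n$-probability tending to one, we can write, in pixel units,*

$$f=g+\sum_{i=1}^kv_i,\qquad \|g\|_X\le\delta r,\qquad\Big|\frac{k\lambda}{Ar}-1\Big|\le\delta,$$

*where $v_i\in C_c^\infty(\mathbb R^d)$ and, for some orthonormal $u_1,\dots,u_k$,*

$$\|\Pi v_i-\lambda u_i\|\le\delta\lambda,\qquad\|v_i\|_X\le(1+\delta)\lambda/A .$$

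Each $v_i$ therefore nearly attains the supremum in (5). Take $d=2$ and the Euclidean total variation. The stability theorem of Fusco, Maggi and Pratelli (2007) states that a function nearly attaining equality in $\|v\|\le A\|v\|_X$ is close, in relative $L_2$ distance, to a multiple of the indicator of a disk. So almost all the variation of a least favorable image is spent on approximate disks at the detection threshold.

## 7 Proofs and Details

### 7.1 Weak $\ell_p$ bounds

In case (L), define for any cube $B\subset\Omega$

$$\omega(B;u)=\ell_B^{-1}\inf_c\|D^{m-1}u-c\|_{L_p(B)},$$

where the infimum is over constant arrays. This is a seminorm in $u$, and $\omega(B';u)\le(\ell_B/\ell_{B'})\,\omega(B;u)$ for $B'\subset B$. By Poincaré's inequality there is a polynomial $q$ of degree less than $m$ with

$$\sum_{j<m}\ell_B^{j-m}\|D^j(u-q)\|_{L_p(B)}\le K\omega(B;u). \tag{11}$$

From (8), (11), Hölder's inequality and (4), we obtain for $Q\in\mathcal Q$

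$$\|\theta_Q(u)\|\le K\ell_Q^{\,m+d/2-d/p}\,\omega(Q;u)\le K\omega(Q;u). \tag{12}$$

For $p=1$ we use the following theorem, due to Cohen et al. (1999) for $d=2$; for general $d$ see Cohen, Dahmen, Daubechies and DeVore (2003). Let $H_Qu$ be the projection of $u$ on the Haar functions of a dyadic cube $Q$. If $d\ge2$ and $u\in BV(\mathbb R^d)$, then

$$\#\{Q:\ell_Q^{-1}\|H_Qu\|_1>t\}\le K|u|_{BV}/t,\qquad t>0. \tag{13}$$

In case (L), condition (4) forces $d\ge2$.

**Lemma 1** *(a) In case (L), at most $Kt^{-p}\|f\|_X^p$ dyadic cubes $Q$ of side at least 1 satisfy $3Q\subset\Omega$ and $\omega(3Q;f)>t$.*

*(b) In both cases, $\#\{Q\in\mathcal Q:\|\theta_Q\|>t\}\le Kt^{-p}\|f\|_X^p$.*

*Proof in case (L).* We claim that for any cube $B\subset\Omega$,

$$\#\{\text{dyadic subcubes }Q\text{ of }B:\ \omega(Q;f)>t\}\le Kt^{-p}\int_B|D^mf|^p . \tag{14}$$

By scaling we may take $B$ to be the unit cube.

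Suppose $p>1$. Choose $1\le p_0<p$ with $1/p_0-1/p\le1/d$. Let $G^{p_0}$ be the Hardy–Littlewood maximal function of $1_B|D^mf|^{p_0}$. The Sobolev–Poincaré inequality gives $\omega(Q;f)\le K|Q|^{1/p}\inf_QG$. Hence $|Q|^{-1}\le Kt^{-p}G^p$ on each cube counted in (14). For any finite set of these cubes, $\sum|Q|^{-1}1_Q$ is pointwise at most twice its largest term. Integrate, and apply the maximal theorem.

Suppose $p=1$, and let $u$ be a component of $D^{m-1}f$. Subtract its mean on $B$ and extend it by zero. The result has variation at most $K\int_B|\nabla u|$, so (13) applies to $b_I=\ell_I^{-1}\|H_Iu\|_1$. The Haar expansion gives

$$\ell_Q^{-1}\inf_c\int_Q|u-c|\le\sum_{I\subset Q}(\ell_I/\ell_Q)\,b_I=:(Tb)_Q .$$

The part of $T$ with $\ell_I=2^{-j}\ell_Q$ has norm at most $2^{-j}$ on $\ell_{1/2}$, and at most $2^{-j+jd(1-1/s)}$ on $\ell_s$ for $s>1$. So $T$ is bounded on $\ell_{1/2}$, and on $\ell_s$ for $1<s<d/(d-1)$. By Marcinkiewicz interpolation it is bounded on weak $\ell_1$. This proves (14).

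Part (b) follows from (12) and (14) with $B=Q_0$. For (a) we use the standard device of sorting the cubes $3Q$ into $3^d$ classes, by the residue modulo 3 of the lowest corner. Within a class, two cubes either have disjoint interiors or one is a dyadic subcube of the other. Apply (14) to the maximal members of any finite subfamily of a class, and add.

*Proof in case (F).* Let $I_\sigma=(-\Delta)^{-\sigma/2}$, which is convolution with a multiple of $|x|^{\sigma-d}$. Let $p'=p/(p-1)$ and $\kappa=m-\sigma>0$. If $\psi\in W_Q$ and $\|\psi\|\le1$, then (8), the vanishing moments and (4) give

$$|I_\sigma\psi|\le K\varphi_Q,\qquad \varphi_Q(x)=|Q|^{-1/p'}\big(1+|x-x_Q|/\ell_Q\big)^{-d-\kappa}. \tag{15}$$

For a finite set $S$ of dyadic cubes, $\sum_S|Q|^{-1/p'}1_Q$ is pointwise at most $K$ times its largest term. So its $L_{p'}$ norm is at most $K|S|^{1/p'}$. The same is true after each $Q$ is translated by $j\ell_Q$, for fixed $j\in\mathbb Z^d$. Summing over $j$,

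$$\Big\|\sum_{Q\in S}\varphi_Q1_{(RQ)^c}\Big\|_{p'}\le K(1+R)^{-\kappa}|S|^{1/p'},\qquad R\ge0. \tag{16}$$

Take $S=\{Q:\|\theta_Q\|>t\}$ and $\psi_Q=\theta_Q/\|\theta_Q\|$. Then

$$t|S|\le\Big\langle(-\Delta)^{\sigma/2}f,\sum_SI_\sigma\psi_Q\Big\rangle\le K\|f\|_X|S|^{1/p'},$$

which is (b). ∎

### 7.2 Separated clusters

A function can be cut in two, at little cost, across any cube on which $\omega$ is small.

**Lemma 2** *In case (L), let $u$ be smooth with $\|u\|_X<\infty$, and let $B\subset\Omega$ be a cube. There is a smooth $v$, supported in the interior of $B$, such that $u-v$ is a polynomial of degree less than $m$ on $\frac12B$ and*

$$\|v\|_X^p+\|u-v\|_X^p\le\|u\|_X^p+K\omega(B;u)^p .$$

*Proof.* Let $0\le\chi_0\le1$ be a fixed smooth cutoff, rescaled so that it equals 1 on $\frac12B$ and is supported in the interior of $B$. Put

$$\chi=\frac{\chi_0^{2m}}{\chi_0^{2m}+(1-\chi_0)^{2m}},\qquad s=\chi(1-\chi).$$

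For $1\le j\le m$ we have $\ell_B^{\,j}|D^j\chi|\le K\{\chi_0(1-\chi_0)\}^m\le Ks^{1/2}$. Set $v=\chi(u-q)$, with $q$ from (11). By Leibniz's rule,

$$D^mv=\chi D^mu+e,\qquad D^m(u-v)=(1-\chi)D^mu-e,$$

where $|e|\le s^{1/2}F$ for a function $F\ge0$ with $\|F\|_p\le K\omega(B;u)$. If $p=1$, the triangle inequality finishes the proof.

If $1<p<2$, put $U=|D^mu|$. Use $\chi^p+(1-\chi)^p\le1-2(p-1)s$, together with $(a+b)^p\le a^p+2a^{p-1}b+2b^p$ and $s^{1/2}\le s^{1/p'}$. This gives

$$|D^mv|^p+|D^m(u-v)|^p\le U^p-2(p-1)sU^p+4(sU^p)^{1/p'}F+4F^p .$$

By Young's inequality the right side is at most $U^p+KF^p$. Now integrate. ∎

Call nonempty sets $c_1,\dots,c_k\subset\mathcal Q$ an *$(a,b)$-family* if $\Gamma\le a$ within each set, $\Gamma>b$ between different sets, and $bQ\subset\Omega$ for all their cubes.

**Lemma 3** *Let $a\ge1$ be a power of two and let $0<\delta<1$. There is $b=b(a,\delta)$ with the following properties. Let $c_1,\dots,c_k$ be an $(a,b)$-family with $0<x_i:=\|\theta_{c_i}(f)\|\le1$, and put $\mathcal E=\|f\|_X^p+k$. Then*

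$$\sum_ix_i^p\le A^p\|f\|_X^p+K\delta\mathcal E . \tag{17}$$

*In case (L) there is also a set $\mathcal G$ of all but at most $\delta\mathcal E$ of the indices, and there are $v_i\in C_c^\infty(\mathbb R^d)$, $i\in\mathcal G$, such that $g=f-\sum_{\mathcal G}v_i$ satisfies*

$$\|g\|_X^p+\sum_{\mathcal G}\|v_i\|_X^p\le\|f\|_X^p+\delta\mathcal E,\qquad\sum_{\mathcal G}\|\theta_{c_i}(f-v_i)\|^p\le\delta^p\mathcal E . \tag{18}$$

*Proof in case (L).* Pick $Q_i\in c_i$. We shall choose a small $\beta>0$, then a large integer $H$, and then $b$. Put $R=2^Ha$.

*Choice of cubes.* Consider the cubes $B_{ij}=2^jaQ_i$, for $1\le j\le H$. Every cube of $c_i$ lies in $\frac12B_{ij}$. Let $Q_{ij}$ be the dyadic cube containing $Q_i$ with the same side as $B_{ij}$. Then $B_{ij}\subset3Q_{ij}\subset4RQ_i$ and $\Gamma(Q_i,Q_{ij})\le2R$. If $b\ge4R^2$, the $Q_{ij}$ are therefore all distinct, and $3Q_{ij}\subset\Omega$.

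Let $\mathcal G$ be the set of $i$ with $\omega(B_{ij};f)\le\beta$ for some $j$, and call one such cube $B_i$. Each index outside $\mathcal G$ supplies $H$ cubes with $\omega(3Q_{ij};f)>\beta/3$. By Lemma 1(a),

$$k-|\mathcal G|\le K\beta^{-p}H^{-1}\|f\|_X^p . \tag{19}$$

By (9), if two of the cubes $B_i$ meet, their sides differ by a factor of at least $T=b/\{R(2R+1)\}$. We take $T\ge2$, so that cubes $B_i$ of equal side are disjoint.

*Cutting from fine to coarse.* Number $\mathcal G$ as $1,2,\dots$ in order of increasing side of $B_i$. Put $f_1=f$. Let $v_i$ be given by Lemma 2 for $u=f_i$ and $B=B_i$, and put $f_{i+1}=f_i-v_i$. Write

$$V^p=\sum_{\mathcal G}\|v_i\|_X^p,\qquad w_i=f-f_i=\sum_{j<i}v_j,\qquad\xi_i=\omega(B_i;w_i).$$

We show that earlier cuts have little effect on later ones. Let $J(i,l)$ be the set of $j$ such that $B_j$ meets $B_i$ and $\ell_{B_j}=2^{-l}\ell_{B_i}$. The corresponding $v_j$ have disjoint supports, and $\|D^{m-1}v_j\|_p\le K\ell_{B_j}\|v_j\|_X$. Hence

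$$\xi_i\le K\sum_{l:\,2^l\ge T}2^{-l}\Big(\sum_{j\in J(i,l)}\|v_j\|_X^p\Big)^{1/p}.$$

For fixed $j$ and $l$, at most $2^d$ of the sets $J(i,l)$ contain $j$. Indeed the cubes $B_i$ concerned are disjoint, and each contains a corner of $B_j$. By Minkowski's inequality,

$$\Big(\sum_i\xi_i^p\Big)^{1/p}\le KV/T. \tag{20}$$

*Conclusion.* We have $\omega(B_i;f_i)\le\beta+\xi_i$. Adding the inequalities of Lemma 2 and using (20),

$$\|g\|_X^p+V^p\le\|f\|_X^p+K\beta^pk+KT^{-p}V^p. \tag{21}$$

Since $f_i-v_i$ is a polynomial of degree less than $m$ on $\frac12B_i$, we have $\theta_{c_i}(f-v_i)=\theta_{c_i}(w_i)$. By (12), its norm is at most $K_{a,H}\,\xi_i$.

Choose $\beta$ so that $K\beta^p\le\delta/2$ in (21). Choose $H$ so that (19) is at most $\delta\mathcal E$. For large $b$, and hence large $T$, (21) gives $V^p\le2\mathcal E$. Increasing $b$ further, (20) and (21) give (18).

Finally, $\|\theta_{c_i}(v_i)\|\le\|\Pi v_i\|\le A\|v_i\|_X$. By (18) and Minkowski's inequality,

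$$\sum_ix_i^p\le\delta\mathcal E+(AV+\delta\mathcal E^{1/p})^p\le A^p\|f\|_X^p+K\delta\mathcal E .$$

*Proof in case (F).* Here we argue by duality. The set $(-\Delta)^{\sigma/2}C_c^\infty$ is dense in $L_p$, because an element of $L_{p'}$ that annihilates it has Fourier transform supported at the origin, and so vanishes. For a pixel vector $\psi$ and $v\in C_c^\infty$,

$$\langle(-\Delta)^{\sigma/2}v,I_\sigma\psi\rangle=\langle\Pi v,\psi\rangle\le A\|v\|_X\|\psi\| .$$

Therefore $\|I_\sigma\psi\|_{p'}\le A\|\psi\|$.

Pick $Q_i\in c_i$, and put $u_i=x_i^{p-2}I_\sigma\theta_{c_i}$ and $Z=\sum x_i^p$. Then $\|u_i\|_{p'}^{p'}\le A^{p'}x_i^p$, and $|u_i|\le K_a\varphi_{Q_i}$ by (15). Fix $R\ge1$ and let $T=b/(2R+1)\ge2$. By (9), the cubes $RQ_i$ that contain a given point $x$ have sides increasing by factors of at least $T$. Let $i(x)$ index the smallest of them, if there is one. Split $\sum_iu_i(x)$ into three parts.

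- The term $u_{i(x)}(x)$ has $L_{p'}$ norm at most $AZ^{1/p'}$.
- The terms with $x\notin RQ_i$ have total norm at most $K_aR^{-\kappa}k^{1/p'}$, by (16).
- The other terms sum to at most $K_aT^{-d/p'}|Q_{i(x)}|^{-1/p'}$, a function of norm at most $K_a(R/T)^{d/p'}k^{1/p'}$.

Choose $R$, and then $b$, so that the last two bounds total at most $\delta k^{1/p'}$. Then

$$Z=\Big\langle(-\Delta)^{\sigma/2}f,\sum_iu_i\Big\rangle\le\|f\|_X\big(AZ^{1/p'}+\delta k^{1/p'}\big)\le\frac{Z}{p'}+\frac{A^p\|f\|_X^p}{p}+\delta\mathcal E,$$

which gives (17). ∎

### 7.3 Proof of Theorem 2

By homogeneity take $t=1$. In this subsection let $r$ be any upper bound for $\|f\|_X$. Fix $0<\tau<1$ and put $I=\lceil\tau^{-4}\rceil$. Choose powers of two $1=a_0<a_1<\dots<a_I$ with

$$a_{l+1}\ge\max\{a_l^2,\ b(a_l,\tau^2)\},$$

and let $h=h(\tau)=a_I$.

By Lemma 1(b), the blocks with $\|\theta_Q\|\le\tau$ contribute at most $K\tau^{2-p}r^p$ to $\Sigma_h(f,1)$. Let $S$ be the set of the other cubes in that sum. Then $|S|\le K\tau^{-p}r^p$. For $Q\in S$, the neighborhood $\mathcal N_h(Q)$ has energy at most 1, and so contains at most $\tau^{-2}$ members of $S$.

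Call $Q\in S$ *$l$-bad* if $a_l<\Gamma(Q,Q')\le a_{l+1}$ for some $Q'\in S$. Each $Q$ is $l$-bad for at most $\tau^{-2}$ values of $l<I$. Hence for some $l$, at most $\tau^2|S|$ cubes are $l$-bad. Discard them. Each has energy at most 1, so the loss is at most $K\tau^{2-p}r^p$.

Any two remaining cubes have either $\Gamma\le a_l$ or $\Gamma>a_{l+1}\ge a_l^2$. So $\Gamma\le a_l$ is an equivalence relation on them. Its classes $c_1,\dots,c_k$ form an $(a_l,b(a_l,\tau^2))$-family. Each class lies in the neighborhood of any of its members, so $0<x_i\le1$. Thus

$$\Sigma_h(f,1)\le\sum_ix_i^2+K\tau^{2-p}r^p,\qquad\tau^2\mathcal E\le K\tau^{2-p}r^p. \tag{22}$$

Since $x_i^2\le x_i^p$, Lemma 3 with $\delta=\tau^2$ gives $\Sigma_h(f,1)\le(A^p+K\tau^{2-p})r^p$. Take $r=\|f\|_X$ and $\tau$ small. ∎

### 7.4 Upper bound in Theorem 1, and Theorem 3

Consider (10), with $h=\log\lambda$ and $\lambda'=(1+2/h)\lambda$. Let $M=Kh^{d+1}$ bound both the cardinality of a neighborhood and the total dimension of its blocks. Put $\mu_Q=\|\theta_{\mathcal N_h(Q)}\|$ and $\zeta_Q=\|z_{\mathcal N_h(Q)}\|$. The loss in block $Q$ is $\|z_Q\|^2$ if the block is kept, and $\|\theta_Q\|^2$ otherwise.

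*Blocks that are always kept.* The space $V_{Q_0}$ contributes at most $K$. For the free class, at most $Kh(N/\ell)^{d-1}$ cubes of side $\ell$ have $hQ\not\subset\Omega$. In all they contribute $KhN^{d-1}$, which is $O(hr^p)$ by (6).

*Other kept blocks.* If $\mu_Q\le\lambda/(2h)$, the block is kept only when $\zeta_Q>(1+1/(2h))\lambda$. Now $P(\zeta_Q>\sqrt M+x)\le e^{-x^2/2}$ for $x\ge0$, and $\sqrt M\le\lambda/(4h)$ for large $\lambda$. The expected contribution is therefore at most

$$K\lambda^2\exp\{-(1+1/(4h))^2\lambda^2/2\}\le e^{-\lambda^2/2}.$$

There are at most $n$ such blocks.

If $\mu_Q>\lambda/(2h)$, some neighbor of $Q$ has norm greater than $\lambda/(2h\sqrt M)$. By Lemma 1(b), the number of such $Q$ is at most

$$KM^2h^2(r/\lambda)^p. \tag{23}$$

Each contributes at most $K$.

*Discarded blocks.* Those with $\mu_Q\le\lambda'$ contribute at most $\Sigma_h(f,\lambda')$. If $\mu_Q>\lambda'$, the block is discarded only when $\zeta_Q\ge\mu_Q/(h+2)$. By Markov's inequality its expected contribution is at most $M(h+2)^2$. The number of these blocks is again bounded by (23).

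Since $M$ and $h$ grow only as powers of $\log\lambda$, we obtain, uniformly over the class,

$$E\|\hat\theta-\theta\|^2\le\Sigma_h(f,\lambda')+ne^{-\lambda^2/2}+O(r^p\log\lambda). \tag{24}$$

Here $ne^{-\lambda^2/2}=r^p$, so the last two terms are $o(\rho_n)$. As $h\to\infty$, Theorem 2 bounds the first term by $(1+o(1))\rho_n$. This proves the upper bound in Theorem 1. The argument is unchanged if $\lambda^2$ is rounded up to an integer.

*Proof of Theorem 3.* We use the noise splitting device of Nemirovski (2000). Let $z'$ be independent standard Gaussian noise and $\gamma^2=1/\log\log n$. Then $y'=y+\gamma z'$ and $y''=y-z'/\gamma$ are independent.

From $y'$, rescaled to unit noise level, compute (10) for all $m\le d$, for both choices of $\Omega$, and for all integers $\lambda^2\in[16,2\log n+1]$. Scale the results back. This gives $O(\log n)$ candidates. For each sequence of classes one of them, say $\hat\theta_0$, has maximum risk at most $(1+o(1))\rho_n$.

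Let $\tilde\theta$ be the candidate closest to $y''$. Let $\zeta$ be the largest absolute component of $y''-\theta$ along the unit vectors pointing from $\hat\theta_0$ to the other candidates. Then

$$\|\tilde\theta-\theta\|^2-\|\hat\theta_0-\theta\|^2\le2\zeta\|\tilde\theta-\hat\theta_0\|,$$

so $\|\tilde\theta-\theta\|\le\|\hat\theta_0-\theta\|+2\zeta$. Conditioning on $y'$ gives $E\zeta^2=O((\log\log n)^2)$.

This is $o(\rho_n)$. Indeed, if $\lambda^2\ge\log n$ then $\rho_n\ge A^p(r/\lambda)^p\log n$, and otherwise $r^p\ge\sqrt n$. Finally, averaging $\tilde\theta$ over $z'$ removes the randomization without increasing the risk. ∎

### 7.5 Lower bound in Theorem 1

It suffices to treat $\mathcal F(C)$. Fix $0<\delta<1$ and choose a nonzero $v\in C_c^\infty$ with

$$\|\Pi v\|\ge(1-\delta)A\|v\|_X . \tag{25}$$

On the critical line we may arrange that (25) also holds for every translate and every enlargement of $v$. To do so, enlarge a near extremal sufficiently and use $\|v-\Pi v\|\le K\|\nabla v\|$. Choose $L_0$ so that $\Pi v$ and $\Pi v(\cdot-L_0\mathbf e)$ have disjoint supports, where $\mathbf e=(1,0,\dots,0)$.

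Pack $Q_0$ with lattice cells of a large even side $L$. In cell $j$ place

$$v_j=v(\cdot-x_j)/\|\Pi v(\cdot-x_j)\|,$$

where $x_j$ is the center of the cell. On the critical line we allow $x_j$ to be any point within distance $L_0$ of the center. The vectors $\Pi v_j$ are orthonormal. For large $L$, any $k$ distinct cells and any signs,

$$\Big\|\sum\pm v_j\Big\|_X\le k^{1/p}/A_\delta,\qquad A_\delta=A\,\frac{1-\delta}{1+\delta}. \tag{26}$$

In case (L) this follows from disjointness of the supports. In case (F), extend the cells to a tiling of $\mathbb R^d$ and split each $(-\Delta)^{\sigma/2}v_j$ according to the offset $l\in\mathbb Z^d$ from its own cell. Pieces with the same offset have disjoint supports. Since $(-\Delta)^{\sigma/2}v=O(|x|^{-d-\sigma})$, the offsets $l\ne0$ contribute at most $K_vk^{1/p}L^{d/p-d-\sigma}$ to the norm. This gives (26) for large $L$.

For an amplitude $\mu$ proportional to $\lambda$, put $k=\lfloor(A_\delta r/\mu)^p\rfloor$. By (6), $k\to\infty$. Form $k$ disjoint groups of $\nu$ cells each, with $\nu$ as large as possible. Then

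$$k\nu\asymp n,\qquad2\log\nu\sim\lambda^2. \tag{27}$$

Independently in each group, choose one cell and one sign uniformly at random, and set $f=\mu\sum\pm v_j$. By (26) this prior is supported on the class. Priors with one spike per group are standard for sparse means; see for example Zhang (2012).

Take $\mu=(1-\delta)\lambda$. Within a group, the posterior probability of cell $j$ is proportional to $\cosh(\mu\langle y,\Pi v_j\rangle)$. For the true cell this weight is $\exp\{\mu^2+O_P(\mu)\}$. The number of other cells with $\langle y,\Pi v_j\rangle>\mu$ is binomial, and by (27) its mean is at least $e^{c\lambda^2}$ for some $c>0$. Each of them has weight at least $e^{\mu^2}/2$.

So the posterior probability of the true cell tends to zero in probability, and the posterior mean has risk at least $(1-o(1))\mu^2$ in each group. The Bayes risk is therefore at least

$$(1-o(1))\,k\mu^2\sim A_\delta^p\,r^p\,\{(1-\delta)\lambda\}^{2-p}.$$

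Letting $\delta\to0$ proves (7).

For the last assertion of Theorem 1, enlarge $v$ and the cells by the factor $\lceil\lambda^{4/d}\rceil$. On the critical line (25) and (26) persist. So does $2\log\nu\sim\lambda^2$, which is the only part of (27) that we used. Now $\|f\|_\infty=O(1/\lambda)$ in pixel units. ∎

### 7.6 Proof of Theorem 4

Fix an orthonormal basis $(e_i)$. All estimates below are uniform in this choice.

The open caps $\{u:\|u\|=1,\ \pm\langle u,e_i\rangle>2^{-1/2}\}$ are pairwise disjoint, and no cap contains two orthogonal vectors. As $x_j$ moves from the center of its cell through the displacement $L_0\mathbf e$, the unit vector $\Pi v_j$ traces a continuous path with orthogonal endpoints. By connectedness, the caps cannot cover this path. We may therefore choose $x_j$ in every cell so that

$$|\langle\Pi v_j,e_i\rangle|\le2^{-1/2}\quad\text{for all }i.$$

Use the prior of Section 7.5 with $\mu=\sqrt2(1-\delta)\lambda$, and put $\alpha=1/\nu$ and $X_i=\langle\theta,e_i\rangle$. Any coordinatewise estimator in this basis has integrated risk at least

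$$k\mu^2-\sum_iE\big(E[X_i\mid X_i+z]\big)^2,\qquad z\sim N(0,1). \tag{28}$$

Since $n\alpha\asymp k$, it suffices to show that each term of the sum is $o(\alpha\mu^2)$, uniformly in $i$.

Fix $i$ and write $X=X_i$ and $Y=X+z$. The numbers $a_j=\mu\langle\Pi v_j,e_i\rangle$ satisfy $|a_j|\le(1-\delta)\lambda$, and $\sum a_j^2\le\mu^2$ by Bessel's inequality. The variable $X$ is a sum of independent symmetric variables, one for each group. Expanding its even moments gives, for integers $l\ge1$,

$$EX^2\le\alpha\mu^2,\qquad EX^{2l}\le\alpha\mu^2\{(1-\delta)\lambda\}^{2l-2}+K_l\alpha^2\mu^{2l}. \tag{29}$$

The last term collects the products that involve at least two groups.

Let $\phi$ be the standard normal density and $\Lambda(y)=Ee^{Xy-X^2/2}$. Then $Y$ has density $\Lambda\phi$, and $E[X\mid Y]=\Lambda'(Y)/\Lambda(Y)$. By Jensen's inequality, $\Lambda\ge e^{-\alpha\mu^2/2}\ge1/2$ eventually. By symmetry,

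$$|\Lambda'(y)|=\big|E\,X\sinh(Xy)e^{-X^2/2}\big|\le\alpha\mu^2|y|e^{y^2/2}.$$

Put $T=(1-\delta/3)\lambda$. The event $|Y|\le T$ contributes

$$\int_{-T}^T\frac{\Lambda'^2}{\Lambda}\,\phi\le K(\alpha\mu^2)^2T^3e^{T^2/2}=o(\alpha\mu^2),$$

by (27). Put $T'=(1-2\delta/3)\lambda$. The event $|Y|>T$ contributes at most

$$E[X^2;|Y|>T]\le(T')^{2-2l}EX^{2l}+\alpha\mu^2P(|z|>\delta\lambda/3).$$

By (29), the upper limit of this bound divided by $\alpha\mu^2$ is at most $\{(1-\delta)/(1-2\delta/3)\}^{2l-2}$. Since $l$ is arbitrary, this contribution is also $o(\alpha\mu^2)$.

Thus (28) is asymptotic to $k\mu^2\sim A_\delta^pr^p\{\sqrt2(1-\delta)\lambda\}^{2-p}$. Let $\delta\to0$. ∎

### 7.7 Proof of Theorem 5

The Bayes risk of $\pi_n$ is at most the integrated risk of (10). So by (24), the $\pi_n$-mean of $\Sigma_{\log\lambda}(f,\lambda')/\rho_n$ is at least $1-o(1)$. By Theorem 2 the ratio is uniformly at most $1+o(1)$. It therefore tends to 1 in probability.

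Fix a small $\tau>0$, replace $f$ by $f/\lambda'$, and put $r'=r/\lambda'$. With probability tending to one,

$$\Sigma_{h(\tau)}(f,1)\ge(A-\tau)r'.$$

For such an $f$, take the clusters of Section 7.3 and the decomposition (18). For $i\in\mathcal G$ put

$$t_i=\|\theta_{c_i}(v_i)\|,\qquad s_i=A\|v_i\|_X,$$

so that $t_i\le\|\Pi v_i\|\le s_i$. From (18) and (22),

$$\sum_{\mathcal G}x_i^2\ge(A-K\tau)r',\qquad A\|g\|_X+\sum_{\mathcal G}s_i\le(A+K\tau)r',\qquad\sum_{\mathcal G}|x_i-t_i|\le K\tau r'. \tag{30}$$

Define the nonnegative deficits

$$D_i=(s_i-t_i)+|t_i-x_i|+x_i(1-x_i)\le s_i-x_i^2+2|t_i-x_i| .$$

By (30), $A\|g\|_X+\sum_{\mathcal G}D_i\le K\tau r'$.

Call $i$ *regular* if $D_i\le\sqrt\tau\,x_i$. For the other indices, both $x_i$ and $s_i$ are at most $2D_i/\sqrt\tau$. Adding their $v_i$ to $g$ leaves $\|g\|_X\le K\sqrt\tau\,r'$.

For regular $i$, the numbers $x_i$, $t_i$ and $s_i$ are all $1+O(\sqrt\tau)$. By (30), the number of regular indices is $(1+O(\sqrt\tau))Ar'$. The vectors $u_i=\theta_{c_i}(v_i)/t_i$ are orthonormal, because the clusters are disjoint, and

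$$\|\Pi v_i-u_i\|^2\le s_i^2-2t_i+1=O(\sqrt\tau).$$

Multiply by $\lambda'\sim\lambda$, and take $\tau$ small in terms of $\delta$. ∎
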